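# A Short Proof of Asymptotic Normality for Underspecified Instrumental Variable Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

With fewer instruments than treatments, a linear instrumental variable (IV) model determines only the projection of the causal effect onto the instrumented subspace. Ailer, Hartford and Kilbertus (2023) estimate this projection by two-stage least squares with a pseudoinverse, and they analyze the estimator through the limit theory of singular vectors. We derive consistency and asymptotic normality from one linear identity, for any number of instruments. The only theorems used are the law of large numbers, the central limit theorem and Slutsky's lemma. The identity also shows that the published covariance needs a correction. It describes the fluctuation around the projection onto the *estimated* subspace, but in general not around the projection onto the true one. We obtain both limit laws and determine exactly when they agree.

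## 1. Introduction

**Motivation.** An experimenter who perturbs thousands of genes with a handful of drugs moves the treatment in only a few directions. The causal effect $\beta$ is then unidentified, but its orthogonal projection onto those directions can still be learned. The main result of Ailer, Hartford and Kilbertus (2023, Proposition 1), henceforth AHK, makes three claims about an estimator of this projection: **(C1)** it is consistent, **(C2)** it is asymptotically normal at rate $\sqrt n$, and **(C3)** its asymptotic covariance has a given closed form.

Their argument has two cases. With at least as many instruments as treatments, it cites the classical theory of two-stage least squares (2SLS; Angrist & Pischke, 2008). With fewer, it takes a singular value decomposition of the fitted treatments and cites Bura & Pfeiffer (2008) for the convergence of the factors. However, the estimator depends on a subspace and not on a basis for it, which suggests that singular vectors can be avoided.

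**Main goal and contributions.** We ask: *Does the underspecified case need any tools beyond those used for ordinary least squares?* It does not.

- We prove (C1) and (C2) under the hypotheses of AHK. One argument covers the under-, just- and overspecified cases. It uses no matrix decomposition, differentiation, perturbation theorem or prior result on 2SLS.
- Claim (C3) is false as printed, and we give a two-dimensional counterexample. The same argument yields the correct covariance, as well as a centering under which the printed one is valid.
- We deduce the consistency of AHK's estimator for combining experiments in a few lines.

**Related work.** We know of no other published proof or correction of AHK's proposition. The standard alternative would be the delta method together with the derivative of the pseudoinverse (Golub & Pereyra, 1973). Our argument needs only the continuity of the ordinary matrix inverse.

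The algebraic ideas are classical, and we derive the forms we need. Equation (7) below is a version of Wedin's (1973) decomposition of a difference of pseudoinverses, familiar from the error analysis of underdetermined systems (Demmel & Higham, 1993). Adding a null-space term to singular normal equations goes back at least to Plackett (1950). We use it to obtain the continuity of the pseudoinverse at constant rank, which is well known (Stewart, 1969).

The closest statistical work treats other estimators. Babii & Florens (2017) show that regularized IV estimators converge to the projection of the structural parameter, and the residual $\eta$ below already appears in their limit theory. Shen et al. (2026) construct debiased estimators for functionals of minimum-norm solutions. Their estimating function contains a null-space term analogous to the second term of (7).

## 2. Background and Problem Setting

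The model is

$$
X=Z\alpha+\epsilon_X,\qquad Y=X\beta+\epsilon_Y. \tag{1}
$$

Here $Z\in\mathbb R^{d_z}$ and $X,\epsilon_X\in\mathbb R^{d_x}$ are row vectors, $\beta\in\mathbb R^{d_x}$ is a column vector, and $\alpha\in\mathbb R^{d_z\times d_x}$. We observe $n$ i.i.d. samples, stacked as $\boldsymbol Z,\boldsymbol X,\boldsymbol y$, and assume the following.

- **(A1)** The matrix $\alpha$ has full rank $\min(d_z,d_x)$.
- **(A2)** The pair $(\epsilon_X,\epsilon_Y)$ has mean zero and is independent of $Z$.
- **(A3)** The variance $\sigma^2:=\operatorname{Var}[\epsilon_Y]$ is finite, and $\Sigma_Z:=\mathbb E[Z^TZ]$ is finite and invertible.

The two noise terms may depend on each other arbitrarily. AHK work with centered instruments, for which $\Sigma_Z$ is the covariance matrix. Their default of independent Rademacher instruments gives $\Sigma_Z=I$.

For a matrix $a$, let $P_a$ be the orthogonal projection onto its row space. Put

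$$
P:=P_\alpha,\qquad Q:=I-P,\qquad H:=\alpha^T\Sigma_Z\alpha .
$$

Write $\mathbb E_n$ for the sample average and $\hat\Sigma:=\mathbb E_n[Z^TZ]$. The first-stage estimate is

$$
\hat\alpha:=\hat\Sigma^{-1}\mathbb E_n[Z^TX]=\alpha+\hat\Sigma^{-1}\mathbb E_n[Z^T\epsilon_X]. \tag{2}
$$

Define $\hat P,\hat Q,\hat H$ as above, with $\hat\alpha,\hat\Sigma$ in place of $\alpha,\Sigma_Z$. With $\boldsymbol P_{\boldsymbol Z}:=\boldsymbol Z(\boldsymbol Z^T\boldsymbol Z)^{-1}\boldsymbol Z^T$, AHK's estimator is

$$
\hat b:=(\boldsymbol X^T\boldsymbol P_{\boldsymbol Z}\boldsymbol X)^+\boldsymbol X^T\boldsymbol P_{\boldsymbol Z}\boldsymbol y=\hat H^+\hat\alpha^T\,\mathbb E_n[Z^TY]. \tag{3}
$$

When $\hat\Sigma$ is singular, these quantities may be defined arbitrarily.

The Moore–Penrose pseudoinverse $M^+$ of a symmetric matrix $M$ inverts $M$ on its image and vanishes on its kernel. If $R$ is the orthogonal projection onto that kernel, then checking on the two subspaces gives

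$$
M^+M=MM^+=I-R,\qquad M^+=(M+R)^{-1}-R. \tag{4}
$$

Since $\ker H=\ker\alpha$, this applies to $(M,R)=(H,Q)$, and likewise to $(\hat H,\hat Q)$.

AHK state their result as

$$
\hat b\overset{d}{\longrightarrow}\mathcal N\big(P\beta,\ \tfrac1n\sigma^2V\big),\qquad V:=\alpha^+\Sigma_Z^{-1}(\alpha^T)^+ .
$$

Without rescaling, this says that $\hat b$ is consistent. Under the usual reading, it says that $\sqrt n(\hat b-P\beta)$ converges in law to $\mathcal N(0,\sigma^2V)$.

Section 3.1 proves the corrected statement, Section 3.2 treats several experiments, and Section 3.3 compares the covariances.

## 3. Underidentified IV Limit Laws

### 3.1. A Single Experiment

The experiment cannot distinguish $\beta$ from $P\beta$, so it is natural to evaluate the residual $Y-X\gamma$ at both vectors. Each choice gives one limit law. The second involves the treatment noise outside the instrumented subspace, through

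$$
\xi:=Q\epsilon_X^T,\qquad \eta:=\epsilon_Y+\beta^T\xi,\qquad \Lambda:=\eta I+\xi\beta^T .
$$

**Proposition 1.** *Assume (A1)–(A3). As $n\to\infty$:*

*(i) $\hat b\to P\beta$ almost surely.*

*(ii) $\sqrt n\,(\hat b-\hat P\beta)\overset{d}{\longrightarrow}\mathcal N(0,\sigma^2H^+)$.*

*(iii) If $\mathbb E\|\epsilon_X\|^2<\infty$, then $\sqrt n\,(\hat b-P\beta)\overset{d}{\longrightarrow}\mathcal N(0,\Omega)$, where $\Omega:=\mathbb E[\Lambda H^+\Lambda^T]$.*

*Moreover, $H^+=V$ whenever $d_z\le d_x$ or $\Sigma_Z=I$.*

The moment condition in (iii) is implicit in AHK, whose proof invokes the asymptotic normality of $\hat\alpha$.

*Proof.* By the strong law and (2), $\hat\Sigma\to\Sigma_Z$ and $\hat\alpha\to\alpha$ almost surely. Hence $\hat\Sigma$ is eventually invertible and $\hat\alpha$ eventually has full rank, and we may assume both. For $a$ of full rank, $P_a$ equals $a^T(aa^T)^{-1}a$ if $a$ has fewer rows than columns, and $I$ otherwise. Therefore, almost surely,

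$$
\hat Q\to Q,\qquad \hat H^+=(\hat H+\hat Q)^{-1}-\hat Q\ \to\ H^+ . \tag{5}
$$

Because $\hat H^+\hat\alpha^T\mathbb E_n[Z^TX]=\hat H^+\hat H=\hat P$, equation (3) gives

$$
\hat b-\hat P\gamma=\hat H^+\hat\alpha^T\,\mathbb E_n[Z^T(Y-X\gamma)]\qquad\text{for every }\gamma\in\mathbb R^{d_x}. \tag{6}
$$

*Take $\gamma=\beta$.* The averaged variable is $Z^T\epsilon_Y$, which has mean zero and covariance $\sigma^2\Sigma_Z$. The strong law and (5) give (i). The central limit theorem and Slutsky's lemma give (ii), since $H^+HH^+=H^+$.

*Take $\gamma=P\beta$.* As $\alpha Q=0$, the residual is $Y-XP\beta=\epsilon_Y+XQ\beta=\eta$. From $\hat Q\hat\alpha^T=0$ and $P=\alpha^T\Sigma_Z\alpha H^+$ we get

$$
\hat PP\beta-P\beta=-\hat QP\beta=\hat Q(\hat\alpha-\alpha)^T\Sigma_Z\alpha H^+\beta .
$$

Adding this to (6) and inserting (2) yields

$$
\hat b-P\beta=\hat H^+\hat\alpha^T\,\mathbb E_n[Z^T\eta]+\hat Q\,\mathbb E_n[\epsilon_X^TZ]\,\hat\Sigma^{-1}\Sigma_Z\alpha H^+\beta . \tag{7}
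$$

By (A2), both averaged variables are centered and square integrable, so both averages are $O_p(n^{-1/2})$. Replacing each hatted matrix by its limit therefore gives

$$
\hat b-P\beta=\mathbb E_n[\Lambda W]+o_p(n^{-1/2}),\qquad W:=H^+\alpha^TZ^T .
$$

The matrix $\Lambda$ is centered and independent of $W$, and $\mathbb E[WW^T]=H^+$. Thus $\Lambda W$ has mean zero and covariance $\Omega$, and the central limit theorem gives (iii).

Finally, suppose $d_z\le d_x$ or $\Sigma_Z=I$. Then $\alpha\alpha^+=I$ or $\Sigma_Z=I$, so $VH=\alpha^+\Sigma_Z^{-1}(\alpha\alpha^+)\Sigma_Z\alpha=P$. Hence $V=VP=VHH^+=H^+$. $\square$

Part (ii) is the statement to which AHK's covariance calculation applies. That calculation keeps the term $\hat b-\hat P\beta$ and drops $\hat P\beta$. But $\hat P\beta$ is random and in general fluctuates at the same order.

**A counterexample to (C3).** Let $Z$ be a scalar Rademacher variable and $U$ an independent standard Gaussian. Take

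$$
\alpha=(1,0),\qquad \beta=(1,0)^T,\qquad \epsilon_X=(0,U),\qquad \epsilon_Y=U. \tag{8}
$$

All assumptions hold, and $P\beta=\beta$. With $g:=\mathbb E_n[ZU]\sim\mathcal N(0,1/n)$, we have $\hat\alpha=(1,g)$ and

$$
\hat b=\frac{1+g}{1+g^2}\begin{pmatrix}1\\ g\end{pmatrix}.
$$

Hence $\sqrt n\,\hat b_2\overset{d}{\longrightarrow}\mathcal N(0,1)$. The printed covariance $\sigma^2V=\operatorname{diag}(1,0)$ assigns this coordinate variance zero.

A separate, smaller correction concerns $d_z>d_x$ with general $\Sigma_Z$, where $V$ must be replaced by $H^+$. For $\alpha=(1,1)^T$ and $\Sigma_Z=\operatorname{diag}(1,2)$, one finds $H^+=1/3$ but $V=3/8$.

### 3.2. Combined Experiments

Consider $T$ experiments with a common $\beta$, indexed by a subscript $t$, and let $\alpha_{[T]}$ stack the matrices $\alpha_t$. AHK combine the estimates by taking the shortest $\gamma$ such that

$$
\hat P_t\gamma=\hat b_t\qquad\text{for }t=1,\dots,T. \tag{9}
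$$

The minimum-norm least-squares solution of this system is

$$
\hat\gamma:=\hat G^+\sum_t\hat P_t\hat b_t,\qquad \hat G:=\sum_t\hat P_t .
$$

It equals their estimator whenever (9) is solvable.

**Proposition 2.** *Suppose that each experiment satisfies (A1)–(A3) and that $\alpha_{[T]}$ has full rank. Then $\hat\gamma\to P_{\alpha_{[T]}}\beta$ almost surely as all sample sizes tend to infinity. If the rows of $\alpha_{[T]}$ are linearly independent, then almost surely (9) is eventually solvable.*

*Proof.* The kernel of $\hat G$ is $\bigcap_t\ker\hat\alpha_t=\ker\hat\alpha_{[T]}$. Since $\alpha_{[T]}$ has full rank, the argument for (5) gives $\hat G^+\to G^+$, where $G:=\sum_tP_t$. By Proposition 1(i), $\hat\gamma\to G^+G\beta=P_{\alpha_{[T]}}\beta$.

With independent rows, $\hat\alpha_{[T]}$ is eventually surjective. Some $\gamma$ then satisfies $\hat\alpha_t\gamma=\hat\alpha_t\hat b_t$ for all $t$, which implies $\hat P_t\gamma=\hat P_t\hat b_t=\hat b_t$. $\square$

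The rank conditions hold automatically for disjoint subsets of a full-rank pool of at most $d_x$ instruments. For larger pools or overlapping subsets, the condition on $\alpha_{[T]}$ cannot be dropped, although AHK do not impose it. To see this, run experiment (8) twice independently. There $Y=X(1,1)^T$, so (6) gives $\hat b_t=\hat P_t(1,1)^T$. The rows $(1,g_1)$ and $(1,g_2)$ are almost surely linearly independent. Thus (9) forces $\hat\gamma=(1,1)^T$ at every sample size, while the target is $(1,0)^T$.

### 3.3. The Two Covariances and Identified Components

**When the covariances agree.** Parts (ii) and (iii) of Proposition 1 differ by the error in the estimated subspace. This error leaves the limit law unchanged only in special cases.

**Corollary 3.** *In the setting of Proposition 1(iii), $\Omega=\sigma^2H^+$ if and only if (a) $\xi=0$ almost surely, or (b) $P\beta=0$ and $\operatorname{Var}[\eta]=\sigma^2$.*

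*Proof.* With $c:=\mathbb E[\eta\xi]$, expanding the definition gives

$$
\Omega=\operatorname{Var}[\eta]\,H^++c\,\beta^TH^++H^+\beta\,c^T+(\beta^TH^+\beta)\,\mathbb E[\xi\xi^T].
$$

Either condition makes this equal to $\sigma^2H^+$. Conversely, suppose $\Omega=\sigma^2H^+$. Since $QH^+=H^+Q=0$ and $Q\xi=\xi$, we obtain

$$
0=Q\Omega Q=(\beta^TH^+\beta)\,\mathbb E[\xi\xi^T].
$$

So either (a) holds or $P\beta=0$. In the latter case $\Omega=\operatorname{Var}[\eta]H^+$ with $H^+\neq0$, which gives (b). $\square$

Condition (a) always holds when $d_z\ge d_x$, and we recover the classical 2SLS limit. When $d_z<d_x$, claim (C3) fails in every model with $P\beta\ne0$ and nonsingular $\operatorname{Cov}[\epsilon_X]$.

**Identified components.** For coordinates inside the instrumented subspace, the correction amounts to replacing $\sigma^2$ by a residual variance, which can be estimated from the data.

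**Corollary 4.** *In the setting of Proposition 1(iii), let $e_i$ be a standard basis vector with $Pe_i=e_i$. Then*

$$
\sqrt n\,(\hat b_i-\beta_i)\overset{d}{\longrightarrow}\mathcal N\big(0,\operatorname{Var}[\eta]\,(H^+)_{ii}\big),
$$

*and $\mathbb E_n[(Y-X\hat b)^2]\,(\hat H^+)_{ii}$ converges almost surely to this variance.*

*Proof.* We have $(P\beta)_i=\beta_i$ and $e_i^T\Lambda=\eta e_i^T$, which gives the limit law. For the variance estimate, expand the square and apply the strong law, Proposition 1(i) and (5), recalling that $Y-XP\beta=\eta$. $\square$

## 4. Conclusion

The limit theory of the pseudoinverse 2SLS estimator follows from identity (6), evaluated at $\beta$ and at $P\beta$. The first choice gives consistency and the covariance found by AHK. The second gives asymptotic normality around the true projection, with the additional terms caused by estimating the instrumented subspace. Confidence regions for $P\beta$ should therefore use $\Omega$. Like the original result, ours concerns linear models of fixed dimension with a full-rank first stage, and it does not address weak instruments.
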